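# Matching the Best Step Summary for Range Aggregates on Any Workload, in Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary of a database attribute ought to be tuned to the range queries that will be put to it. Published algorithms with relative-error guarantees assume that all ranges are equally likely, or that the workload has a special shape. We give such guarantees for an *arbitrary* workload of range-sum queries on one attribute with $n$ values, under sum-squared error.

First, we consider *step summaries*, which include weighted samples and Haar wavelet synopses of the prefix sums. In randomized polynomial time we build a summary of $B\cdot(1/\epsilon)^{O(1)}$ words whose error is at most $1+\epsilon$ times that of the best $B$-bucket step summary. Linear dependence on $B$ is necessary. Our summary uses a new answering procedure and is not itself a step summary. Under the Unique Games Conjecture, no polynomial-time algorithm that outputs a step summary can have this guarantee.

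Second, we consider histograms. With a further factor $O(\log n)$ in space we match the best SAP0 histogram of Gilbert, Kotidis, Muthukrishnan and Strauss. With a factor $O(h\log(2h)\log n)$ we match the best classical histogram whose heights come from a given list of $h$ numbers. Classical histograms with unrestricted heights are not covered.

## 1 Introduction

Query optimizers and approximate query engines estimate the number of records in a range of attribute values from a small stored summary. Gilbert, Kotidis, Muthukrishnan and Strauss [4] asked how accurate these estimates can be made in a given amount of space. They gave algorithms for histograms and wavelets when all ranges count equally, and deferred the case in which each range has its own probability.

Later work improved the uniform case for histograms [17] and wavelets [14]. It also treated point workloads [13, 16], hierarchical ranges [6, 7, 11], and other special families of ranges [12]. For arbitrary workloads, Agarwal et al. [1] come within an *additive* $\delta$ of the optimal selectivity error using $O(\delta^{-2})$ weighted points. We know of no published polynomial-time algorithm with a relative-error guarantee for arbitrary range workloads and space near-linear in $B$.

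The difficulty is that errors at the two ends of a range can cancel. Under the uniform workload, these interactions are captured by a few running sums, and dynamic programming applies. A general workload can link any two positions, so the interactions form an arbitrary graph.

One lesson of [4] is that a hard optimization problem can become easy when the answering procedure is changed. We show that this remains true for general workloads. Our contributions are as follows.

1. **[A General Reduction]**

   We reduce approximating the answers $f_q$ of the best summary, with relative error, to approximating their *phases* $e^{\mathrm i\omega f_q}$, with additive error, at logarithmically many frequencies $\omega$. A convex relaxation of the phases suffices, and it never has to be rounded (Theorem 5).

2. **[Wavelet-Based Methods]**

   For any workload, we come within a factor $1+\epsilon$ of the best $B$-bucket step summary using $B\cdot(1/\epsilon)^{O(1)}$ words (Theorem 8). This covers the best $B$-term Haar synopsis of the prefix sums and the best weighted sample of $B$ points. Assuming the Unique Games Conjecture, constant space overhead is NP-hard to achieve if the output must be a step summary (Theorem 9).

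3. **[Histogram-Based Methods]**

   For any workload, we come within a factor $1+\epsilon$ of the best SAP0 histogram with $O(\log n)$ space overhead for fixed $\epsilon$. The same holds for classical and SAP1 histograms whose slopes come from a list of $h$ numbers, with a further factor $O(h\log(2h))$ (Theorem 10).

Several ingredients come from other areas. The relaxation of phases to unit vectors is that of angular synchronization [21]. Predicting directly from a semidefinite solution goes back to [8, 2], where the labels are few and the guarantees additive. Recovering a number from its phases, coarse to fine, is the idea of phase estimation [10]. Lemma 3 is a real-valued analogue of tree codes [20] and of time-invariant anytime codes [22]. We also use random projection [9], Kolmogorov's chaining argument, and soft thresholding [3].

**Map.** Section 2 gives the reduction. Section 3 applies it to wavelets and other step summaries, and Section 4 applies it to histograms. Section 5 lists what remains open.

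## 2 Phase approach

Let $A[1..n]$ be an array of non-negative integers with sum at most $U$, where $2\le U\le 2^n$. (The upper bound only shortens the statement of Theorem 10.) A *word* has $\lceil\log_2 nU\rceil$ bits. The true answer to a query $q=(a,b)$ is $y_q=\sum_{a\le t\le b}A[t]$.

A *workload* gives each query a rational weight $w_q\ge0$. Write $\|f\|^2=\sum_q w_qf_q^2$. A summary that returns the answers $f_q$ has error
$$SSE=\|f-y\|^2 .$$
We fix a class $\mathcal C$ of summaries to compete with, and let $OPT$ be the least error in $\mathcal C$. The procedure that answers a query sees only the summary and the query. It has no access to $A$ or $w$.

Our summary has two parts. The first gives answers within a constant factor of optimal, and the second corrects them. Each part stores an approximation to a solution of a semidefinite program.

### 2.1 Relaxations and Sketches

Let $\Omega$ be a finite set of positive frequencies. A *table* $\kappa$ assigns to each $\omega\in\Omega$ and query $q$ a complex number $\kappa_\omega(q)$ of modulus at most 1.

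**Definition 1** *A* relaxation *of $\mathcal C$ for $\Omega$ is a set of tables that contains the table $e^{\mathrm i\omega f_q}$ of some optimal $f\in\mathcal C$. It must be a linear image of the feasible set of a bounded semidefinite program that can be written down in polynomial time.*

**Definition 2** *An* $\eta$-sketch *of a table $\kappa$ is a random data structure. A lookup of $(\omega,q)$ returns either $\bot$ (an* erasure*) or a number $\hat\kappa_\omega(q)$ of modulus at most 1. For every $q$ we require:*

1. *For any $k$ distinct frequencies, all $k$ lookups are erased with probability at most $\eta^k$.*
2. *Call a lookup* wrong *if it is not erased and $|\hat\kappa_\omega(q)-\kappa_\omega(q)|>\eta$. Each lookup is wrong with probability at most $\eta\,(1-|\kappa_\omega(q)|^2)^2$.*

Thus a sketch may often fail to answer. But it is rarely wrong about an entry close to the unit circle. We will use the following fact. If $|\kappa|\le1$ and $x\ge 0$, then
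$$2\bigl(1-\mathrm{Re}\,(\kappa e^{-\mathrm i\theta})\bigr)\le x^2
\quad\Longrightarrow\quad
|\kappa-e^{\mathrm i\theta}|\le x\ \text{ and }\ 1-|\kappa|^2\le x^2. \tag{1}$$

### 2.2 A Constant-Factor Algorithm

Put $\beta=2^{18}$. We use *levels* $j_0\le j\le j_1$. Here $j_1$ is least with $\beta^{j_1}\ge U$, and $j_0$ is greatest with $\beta^{j_0}\le c/n$, for a small constant $c$. Let $J=j_1-j_0=O(\log nU)$.

Level $j$ has eight frequencies $2\pi\alpha/\beta^j$, where $\alpha$ ranges over eight multipliers shared by all levels. The multipliers allow finer levels to make up for erasures at coarser ones.

**Lemma 3** *Draw eight multipliers independently and uniformly from $[1,2]$, and round them down to multiples of $\beta^{-J-2}$. With probability at least $0.99$, the following holds for all $1\le k\le J$ and all real $\Delta\in[\beta^k,\beta^{k+1})$. Of the $8k$ numbers $\alpha\Delta/\beta^l$ with $1\le l\le k$, more than $4k$ are at distance greater than $1/\beta$ from every integer.*

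**Proof.** First take an integer $\Delta$ and the unrounded multipliers. The integer $\lfloor\alpha\Delta\rfloor$ is uniform on $\Delta\ge\beta^k$ consecutive values. So each pattern of its last $k$ base-$\beta$ digits has probability at most $2\beta^{-k}$.

Call a digit *bad* if it is one of the four smallest or four largest. Among the $8k$ digits given by the eight multipliers, at least $4k$ are bad with probability at most $2^8\cdot2^{8k}(8/\beta)^{4k}$. Summing over fewer than $\beta^{k+1}$ integers $\Delta$, and over $k$, gives at most $\sum_{k\ge1}2^{26-34k}<0.01$.

If the digit of weight $\beta^{l-1}$ is not bad, then $\alpha\Delta/\beta^l$ is at least $4/\beta$ from every integer. Passing from $\lfloor\Delta\rfloor$ to a real $\Delta$ moves this number by at most $2/\beta$. Rounding $\alpha$ moves it by at most $1/\beta^2$. ∎

Assume from now on that the conclusion of Lemma 3 holds. Choose $\kappa$ in the relaxation and numbers $m_q\ge0$ to minimize $\sum_q w_qm_q^2$, subject to
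$$2\bigl(1-\mathrm{Re}\,(\kappa_\omega(q)e^{-\mathrm i\omega y_q})\bigr)\le\omega^2m_q^2\qquad\text{for all }\omega,q. \tag{2}$$
These constraints are linear in $\kappa$ and the variables $m_q^2$. The optimal summary $f$ satisfies them with $m_q=|f_q-y_q|$, so $\|m\|^2\le OPT$. We store the multipliers and an $\eta$-sketch of $\kappa$ with $\eta=\beta^{-3}$.

To answer $q$, we search a tree of intervals. The *cells* of level $j$ are the intervals $[v,v+\beta^{j-2})$, where $v\in[0,U]$ is a multiple of $\beta^{j-2}$. A cell *passes* if
$$|\hat\kappa_\omega(q)-e^{\mathrm i\omega v}|\le1/\beta$$
for every unerased frequency $\omega$ of its level. It is *alive* if it and all its ancestors pass.

We compute the live cells from level $j_1$ downward. Take the left end of a live cell on the finest level that has one, or take 0 if no cell is alive. Let $p_q$ be the nearest integer to this value.

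**Lemma 4** *With probability at least $0.95$, including the choice of multipliers, $\|p-y\|^2=O(OPT)$ and the search tests $O(J)$ cells per query on average. The average may be taken uniformly or according to $w$.*

**Proof.** Fix $q$. Let $K_j$ be the largest $k\in\{0,\dots,j_1-j\}$ such that at least $4k$ of the $8k$ lookups at levels $j+1,\dots,j+k$ are erased. Put $K_{j_1+1}=0$. A given $k$ qualifies with probability at most $2^{8k}\eta^{4k}\le\beta^{-11k}$. Therefore
$$\mathbb E\,\beta^{8K_j}\le2. \tag{3}$$

We claim that the left ends $v,v'$ of any two live cells of level $j$ satisfy
$$|v-v'|<\beta^{\,j+K_j+1}. \tag{4}$$
Suppose that $|v-v'|=\Delta\beta^j$, where $\Delta\in[\beta^k,\beta^{k+1})$ and $k\ge1$. Then $k\le j_1-j$, because $|v-v'|\le U$.

Let $\omega=2\pi\alpha/\beta^{j+l}$ be unerased, with $1\le l\le k$. The ancestors of both cells at level $j+l$ pass, and their left ends are within $\beta^{j+l-2}$ of $v$ and $v'$. Hence
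$$|e^{\mathrm i\omega v}-e^{\mathrm i\omega v'}|\le 2/\beta+8\pi/\beta^2<4/\beta .$$
So $\alpha\Delta/\beta^l$ is within $1/\beta$ of an integer. By Lemma 3, more than $4k$ of these $8k$ lookups must then be erased. Thus $k\le K_j$, which proves (4).

By (3) and (4), the expected number of live cells on each level is $O(1)$. Markov's inequality gives the two bounds on the search, each with probability $0.99$.

Now let $F_j$ be the event that the level-$j$ cell containing $y_q$ fails to pass. Suppose that $m_q\le\beta^{j-1}/(8\pi)$. Then (1) and (2) give $|\kappa_\omega(q)-e^{\mathrm i\omega y_q}|\le1/(2\beta)$ for the frequencies of level $j$. Since $\eta+4\pi/\beta^2\le1/(2\beta)$, the event $F_j$ requires a wrong lookup. By (1) and Definition 2, this has probability $O((m_q/\beta^j)^4)$. For larger $m_q$, this bound is trivial. So in all cases
$$\Pr[F_j]=O\bigl(\min\{1,m_q/\beta^j\}^4\bigr).$$

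Suppose the cell containing $y_q$ is alive at level $j$. The value chosen by the search also lies in a live cell of that level, so by (4) it is within $2\beta^{j+K_j+1}$ of $y_q$. It is always within $U$ of $y_q$, and rounding at most doubles the error. Considering the coarsest level at which $F_j$ occurs, if there is one, we obtain
$$(p_q-y_q)^2=O\Bigl(\beta^{2j_0+2K_{j_0}}+\sum_j \mathbf 1_{F_j}\,\beta^{2j+2K_{j+1}}\Bigr).$$
Hölder's inequality and (3) give $\mathbb E[\mathbf 1_{F_j}\beta^{2K_{j+1}}]=O(\Pr[F_j]^{3/4})$. Hence
$$\mathbb E(p_q-y_q)^2=O\Bigl(\beta^{2j_0}+\sum_j\beta^{2j}\min\{1,m_q/\beta^j\}^3\Bigr)=O(\beta^{2j_0}+m_q^2).$$

Both $p_q$ and $y_q$ are integers. So if $c$ is small enough, then with probability $0.99$ every query with $m_q<\beta^{j_0}$ is answered exactly. The other queries contribute $O(\|m\|^2)=O(OPT)$ to the expected error. Markov's inequality finishes the proof. ∎

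### 2.3 Improving the Factor to $1+\epsilon$

Fix the answers $p_q$ and let $E=\|p-y\|^2=O(OPT)$. In the end we keep the better of $p$ and its corrected version, so the analysis may assume $OPT\le E$. Let $0<\epsilon\le1/4$.

We now use the frequencies $2^{-\ell}$ for $\ell_0\le\ell\le\ell_1$. Here $\ell_0$ is greatest with $2^{\ell_0}\le\epsilon^2$, and $\ell_1$ is least with $2^{\ell_1}\ge2U\epsilon^{-3/2}$. For a table $\kappa$ and query $q$, define
$$k_\ell=\kappa_{2^{-\ell}}(q)\,e^{-\mathrm ip_q/2^\ell},\qquad
c_\ell=2^\ell\,\mathrm{Im}\,k_\ell,\qquad
t_\ell=c_{\ell+1}-c_\ell .$$
All three are linear in $\kappa$. The correction we would like to add to $p_q$ is $c_{\ell_1}$. Up to the term $c_{\ell_0}$, whose modulus is at most $\epsilon^2$, it equals $\sum_{\ell_0\le\ell<\ell_1}t_\ell$.

Choose $\kappa$ in the relaxation and numbers $D_q\ge0$ to minimize $\|p+c_{\ell_1}-y\|^2$, subject to
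$$\|D\|^2\le4E,\qquad 2(1-\mathrm{Re}\,k_\ell)\le D_q^2/4^\ell,\qquad |t_\ell|\le D_q^2/2^\ell. \tag{5}$$
This is a semidefinite program in $\kappa$ and the variables $D_q^2$.

**The value of the program.** Consider the table of the optimal summary $f$, and put $d=f-p$ and $D_q=|d_q|$. Then $\|d\|\le2\sqrt E$ and $c_\ell=2^\ell\sin(d_q/2^\ell)$. The inequalities $2(1-\cos x)\le x^2$ and $|\sin x-x|\le x^2/2$ show that (5) holds. We claim that
$$|p_q+c_{\ell_1}-y_q|\le|f_q-y_q|+\epsilon|d_q| .$$
If $|d_q|\le\sqrt\epsilon\,2^{\ell_1}$, this follows from $|\sin x-x|\le|x|^3/6$. Otherwise $|d_q|>2U/\epsilon$, and the left side is at most $U+|d_q|\le|f_q-y_q|+2U$. So the solution of the program satisfies
$$\|p+c_{\ell_1}-y\|\le\sqrt{OPT}+2\epsilon\sqrt E. \tag{6}$$

**Reading the correction.** Store an $\eta$-sketch of this solution with $\eta=\epsilon^2$. Compute $\hat c_\ell$ from the lookups in the same way that $c_\ell$ is computed from $\kappa$. If lookup $\ell$ or lookup $\ell+1$ is erased, put $\hat t_\ell=0$. Otherwise obtain $\hat t_\ell$ by moving $\hat c_{\ell+1}-\hat c_\ell$ toward zero by $3\eta2^\ell$, stopping at zero. Let
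$$\tilde y_q=p_q+\sum_\ell\hat t_\ell,\qquad N_q=\sum_\ell|\hat t_\ell-t_\ell| .$$

There are three cases for each $\ell$.

- *Neither lookup is erased or wrong.* Then $\hat c_{\ell+1}-\hat c_\ell$ is within $3\eta2^\ell$ of $t_\ell$. So $\hat t_\ell$ lies between $0$ and $t_\ell$, and $|\hat t_\ell-t_\ell|\le\min\{6\eta2^\ell,\,D_q^2/2^\ell\}$.
- *A lookup is erased.* This has probability at most $2\eta$, and then $|\hat t_\ell-t_\ell|=|t_\ell|\le\min\{3\cdot2^\ell,\,D_q^2/2^\ell\}$.
- *A lookup is wrong.* By (1) and (5), this has probability at most $2\eta\min\{1,D_q/2^\ell\}^4$. Here we use the bound $|\hat t_\ell-t_\ell|\le6\cdot2^\ell$.

For any $x>0$ we have $\sum_\ell\min\{x2^\ell,D_q^2/2^\ell\}=O(\sqrt x\,D_q)$. Minkowski's inequality therefore gives $(\mathbb E N_q^2)^{1/2}=O(\sqrt\eta\,D_q)$. Hence, with probability at least $0.99$,
$$\|N\|=O(\epsilon\sqrt E). \tag{7}$$

**The final answer.** If $\tilde y_q$ is within $\epsilon$ of an integer, return that integer. Otherwise return $\tilde y_q$.

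Write $x=|\tilde y_q-y_q|$. If $x\le\epsilon$, the answer is exact. Otherwise $x\le(x-\epsilon^2)/(1-\epsilon)$. Rounding can then increase the error by at most $\epsilon$, and only when $x\ge1-\epsilon$. Also,
$$x-\epsilon^2\le|p_q+c_{\ell_1}-y_q|+N_q .$$
So in every case the final error on $q$ is at most $(1+O(\epsilon))(|p_q+c_{\ell_1}-y_q|+N_q)$. By (6), (7) and $E=O(OPT)$,
$$SSE\le(1+O(\epsilon))\,OPT .$$

We abort any run in which the search exceeds the bounds of Lemma 4. After rescaling $\epsilon$, we have:

**Theorem 5** *Suppose that $\mathcal C$ has a relaxation for every $\Omega$, and that an $\eta$-sketch of any feasible solution can be built in expected polynomial time. Then, for any workload and any $0<\epsilon<1$, a randomized algorithm finds a summary with $SSE\le(1+\epsilon)OPT$, with probability at least $0.9$. It runs in time polynomial in the input length and $1/\epsilon$.*

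*The summary consists of $O(1)$ words and two sketches. Each sketch has $1/\eta=O(\epsilon^{-2})$ and $O(\log(nU/\epsilon))$ frequencies, all at most $(n/\epsilon)^{O(1)}$. A query makes one lookup per frequency and, on average over the workload, $O(\log(nU/\epsilon))$ other operations.*

The algorithm can compute the error of its own output, so repetition makes the failure probability exponentially small.

We have described the semidefinite programs as if they were solved exactly. Solutions with additive accuracy $\nu$ can be found in time polynomial in $\log(1/\nu)$ [5], and they suffice. For the relaxations below, feasibility is restored by a negligible rescaling of the variables and a negligible increase in $z_t$, $m_q^2$ and $D_q^2$, with $B+1$ in place of $B$. The resulting additive error is absorbed, because each of our answers is either exact or off by at least $\Omega(\epsilon)$.

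## 3 Wavelet-based Representations

A *step summary* with $B$ buckets partitions $1,\dots,n$ into at most $B$ intervals and answers $(a,b)$ with
$$R(b)-L(a),$$
where $L$ and $R$ are arbitrary real functions that are constant on each bucket. Each of the following is a step summary with $O(k)$ buckets.

- A sample of $k$ attribute values with arbitrary weights.
- A $k$-term Haar approximation of the prefix sums $P[t]=\sum_{u\le t}A[u]$, as in [15], with arbitrary coefficients.
- A synopsis that keeps $k$ nonzero coefficients of the virtual array of [4]. Here we take that array to be $P[b]-P[a-1]$ for all $a,b$, and use the tensor-product Haar basis. Every nonzero coefficient then belongs to a function of $a$ alone or of $b$ alone.

### 3.1 A Sketch with a Constant Number of Bits per Frequency

The relaxation has variables $z_1,\dots,z_n\ge0$ with $\sum_t z_t\le B$. Write $\zeta(t)=z_1+\dots+z_t$. For each frequency it also has unit vectors $X_t,Y_t\in\mathbb C^{2n}$, described by their Gram matrix. We require, for all $s$ and $t$,
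$$\|X_s-X_t\|^2\le4|\zeta(s)-\zeta(t)|,\qquad\|Y_s-Y_t\|^2\le4|\zeta(s)-\zeta(t)|. \tag{8}$$
The table is $\kappa_\omega(a,b)=\langle Y_b,X_a\rangle$.

A step summary gives a feasible solution. Put $z_t=1$ at the start of each bucket and $z_t=0$ elsewhere, and use the one-dimensional vectors $X_t=e^{\mathrm i\omega L(t)}$ and $Y_t=e^{\mathrm i\omega R(t)}$.

To store a solution, we project it into a constant number $r$ of dimensions. Let $G$ be an $r\times2n$ matrix of independent standard complex Gaussians, and put $\Pi Z=GZ/\|GZ\|$.

**Lemma 6** *Let $r\ge16$, let $Z,Z'$ be unit vectors, and put $\kappa=\langle Z',Z\rangle$. Then*
$$\mathbb E\|\Pi Z-\Pi Z'\|^4=O(\|Z-Z'\|^4),\qquad
\mathbb E|\langle\Pi Z',\Pi Z\rangle-\kappa|^4=O\bigl((1-|\kappa|^2)^2/r^2\bigr).$$

**Proof.** Put $g=GZ$. Then $\|g\|^2$ has the Gamma distribution with shape $r$, so $\mathbb E\|g\|^{2k}=O(r^k)$ for $-8\le k\le8$. The first bound follows from
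$$\|\Pi Z-\Pi Z'\|\le2\|G(Z-Z')\|/\|g\|$$
and the Cauchy–Schwarz inequality.

For the second, write $Z'=\kappa Z+\rho W$, where $\rho^2=1-|\kappa|^2$ and $W$ is a unit vector orthogonal to $Z$. Then $g'=GW$ is an independent copy of $g$. The vector $V=GZ'/\|g\|$ satisfies
$$\langle V,\Pi Z\rangle-\kappa=\frac{\rho\langle g',g\rangle}{\|g\|^2},\qquad
\|V\|^2-1=\frac{\rho^2(\|g'\|^2-\|g\|^2)+2\rho\,\mathrm{Re}(\bar\kappa\langle g',g\rangle)}{\|g\|^2}.$$
Since $\|\Pi Z'-V\|=\bigl|\|V\|-1\bigr|\le\bigl|\|V\|^2-1\bigr|$, we get
$$|\langle\Pi Z',\Pi Z\rangle-\kappa|\le\rho\;\frac{3|\langle g',g\rangle|+\bigl|\|g'\|^2-\|g\|^2\bigr|}{\|g\|^2}.$$
Both $\langle g',g\rangle$ and $\|g'\|^2-\|g\|^2$ are sums of $r$ independent mean-zero variables with bounded eighth moments. So their eighth moments are $O(r^4)$. Cauchy–Schwarz gives the claim. ∎

**Lemma 7** *Every feasible solution has an $\eta$-sketch of $B(\log n+|\Omega|)\,(1/\eta)^{O(1)}$ bits, which can be built in polynomial time.*

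**Proof.** Let $\mu$ be a small constant times $\eta^{5/2}$, and let $r$ be a large constant times $\eta^{-5/2}$. Group the positions into *blocks* according to $\lfloor\zeta(t)/\mu\rfloor$. There are at most $B/\mu+1$ blocks, and they are intervals. We store their boundaries once, for all frequencies.

Draw an independent $G$ for each frequency. A block with first position $u$ is *steady* for that frequency if
$$\|\Pi X_t-\Pi X_u\|\le\eta/8\quad\text{and}\quad\|\Pi Y_t-\Pi Y_u\|\le\eta/8$$
for every $t$ in the block. For each block and frequency, we store one bit that says whether the block is steady. If it is, we also store unit vectors within $\eta/8$ of $\Pi X_u$ and $\Pi Y_u$. This takes $(1/\eta)^{O(1)}$ bits. The matrix $G$ is discarded.

A lookup of $(a,b)$ is erased unless the blocks of $a$ and $b$ are both steady. If they are, it returns the inner product of the stored vectors. This is within $\eta/2$ of $\langle\Pi Y_b,\Pi X_a\rangle$. By Lemma 6 and Markov's inequality, the lookup is wrong with probability at most
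$$O\bigl((1-|\kappa|^2)^2/(r^2\eta^4)\bigr)\le\eta\,(1-|\kappa|^2)^2 .$$

It remains to bound the probability that a block is not steady. For each $k\ge0$, divide its range of $\zeta$-values into $2^k$ equal parts, and represent each nonempty part by its first position. For $k\ge1$, (8) shows that the $X$-vectors representing a part and its parent have squared distance at most $8\mu2^{-k}$. By Lemma 6, their projections are more than $\eta2^{-k/8}/100$ apart with probability $O(\mu^2\eta^{-4}2^{-3k/2})$.

Summing over all parts and all $k$, and over $X$ and $Y$, gives $O(\mu^2\eta^{-4})\le\eta/2$. Suppose that none of these events occurs. For large $k$, the representative of the part containing $t$ has the same $\zeta$-value as $t$, and hence the same vectors. So $\Pi X_t$ is within $\sum_{k\ge1}\eta2^{-k/8}/100\le\eta/8$ of $\Pi X_u$, and likewise for $Y$. The block is therefore steady.

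Thus each lookup is erased with probability at most $\eta$, independently for different frequencies. ∎

In Theorem 5 we have $|\Omega|=O(\log(nU/\epsilon))$. So for fixed $\epsilon$, the data for all frequencies in one block fit in a constant number of words. This gives our main result.

**Theorem 8** *For any array, workload, $B$ and $0<\epsilon<1$, a randomized polynomial-time algorithm outputs a summary of $B\cdot(1/\epsilon)^{O(1)}$ words. With probability at least $0.9$, its error is at most $1+\epsilon$ times that of the best $B$-bucket step summary, and it answers a query in $\log(nU)\cdot(1/\epsilon)^{O(1)}$ operations on average over the workload.*

In particular, if some $B$-bucket step summary answers the whole workload exactly, so does ours.

The dependence on $B$ cannot be improved. Take the workload of all point queries, and arrays with $k$ nonzero entries, each at most $U/k$. Then $OPT=0$ for $B=2k+1$, so the summary must determine the array. This needs about $k\log(nU/k^2)$ bits or more. That is $\Omega(B)$ words whenever $k\le\min\{n,U\}^{1-\gamma}$ for a constant $\gamma>0$.

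### 3.2 The Answering Procedure Has to Change

We use the following theorem of O'Donnell, Wu and Zhou [18]. Assume the Unique Games Conjecture (a proof of which has been announced in [19]), and fix $\gamma>0$. Given equations $x_u-x_v=c$ with integer constants, it is NP-hard to decide whether some integer assignment satisfies a fraction $1-\gamma$ of them, or none satisfies more than a fraction $\gamma$. Allowing real values changes nothing, since one may take integer parts.

**Theorem 9** *Assume the Unique Games Conjecture. For every constant $C$, it is NP-hard to distinguish instances in which some $B$-bucket step summary has zero error from instances in which no step summary with $CB$ buckets has zero error.*

**Proof.** Fix an integer $H>10C+1$ and put $\gamma=1/H$. Take a system with $N$ variables and $m$ equations. By repeating all equations, we may assume $m\ge NH$. Let $K$ be the largest $|c|$.

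The array begins with $NH$ zeros, one at a position $a(v,l)$ for each variable $v$ and each $l\in\{1,\dots,H\}$. Each equation $x_u-x_v=c$ then contributes two runs of $H$ positions. The runs are labeled
$$(u,1),(v,2),(u,3),\dots\qquad\text{and}\qquad(v,1),(u,2),(v,3),\dots$$
The first entry of each run is 0. Each later entry is $K+c$ if its label involves $u$, and $K-c$ if it involves $v$. For each position $t$ with label $(v,l)$, the workload contains the query $(a(v,l),t)$ with weight 1.

Write $\xi_{v,l}=-L(a(v,l))$. The error is zero exactly when $R(t)=P[t]-\xi_{v,l}$ at every position $t$ with label $(v,l)$. In that case $R$ stays constant across a step of a run exactly when $\xi$ increases by the array entry at that step.

Suppose that $x$ satisfies a fraction $1-\gamma$ of the equations. Put $\xi_{v,l}=Kl+x_v$. Then $R$ is constant on both runs of every satisfied equation. So $NH+2m+2\gamma mH\le5m$ buckets suffice. Set $B=5m$.

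Conversely, suppose that no assignment satisfies more than half of the equations. Take any zero-error step summary and any $l<H$. If $R$ is constant from position $l$ to position $l+1$ in both runs of an equation, then
$$\xi_{u,l+1}-\xi_{v,l}=K+c,\qquad\xi_{v,l+1}-\xi_{u,l}=K-c .$$
Subtracting shows that the assignment $x_v=(\xi_{v,l}+\xi_{v,l+1})/2$ satisfies that equation. So $R$ changes at least $m/2$ times for each $l$. The summary therefore has at least $(H-1)m/2>CB$ buckets. ∎

## 4 Histogram Variants

Let $\Sigma$ be a given list of $h$ rational numbers, each fitting in $O(1)$ words. A *$\Sigma$-histogram* partitions the positions into at most $B$ buckets and answers as follows.

- A query inside one bucket $I$ is answered by $\sigma_I\,(b-a+1)$, where $\sigma_I$ is any real number.
- Any other query is answered by $R(b)-L(a)$. On each bucket, $L$ and $R$ are affine functions with slopes in $\Sigma$ and arbitrary intercepts.

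With $\Sigma=\{0\}$, this class contains all SAP0 histograms of [4], whatever their stored values. In general it contains the SAP1 histograms whose prefix and suffix slopes lie in $\Sigma$. It also contains the classical piecewise-constant histograms whose heights lie in $\Sigma$.

We may assume $h\le n$, since otherwise the whole array fits in the space claimed below. In an optimal histogram, we may take $\sigma_I$ to be the weighted least-squares value for the queries inside $I$, or 0 if these have no weight. This value lies in $[0,U]$ and can be computed in advance for every interval $I$.

**The relaxation.** Keep $z$ and $\zeta$ from Section 3.1. For each frequency, position $u$ and slope $s\in\Sigma$, introduce a vector $x_{u,s}$ with $\|x_{u,s}\|\le1$. Put $X_u(t)=\sum_s e^{\mathrm i\omega st}x_{u,s}$. For all $u$ and $t$, require
$$\|X_u(t)\|\le1,\qquad\|X_t(t)-X_u(t)\|^2\le4|\zeta(t)-\zeta(u)| .$$
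Define vectors $Y_u(t)$ in the same way, from their own variables.

A *type* $\tau=(I,s,s')$ consists of an interval and two slopes. Each type has a weight $\lambda_\tau\ge0$ and, for each frequency, a complex number $\gamma_\tau$ with $|\gamma_\tau|\le\lambda_\tau$. The weights sum to at most $B$. For each position, the weights of the types whose interval contains it sum to at most 1. The table is
$$\kappa_\omega(a,b)=\langle Y_b(b),X_a(a)\rangle+\sum_{\tau:\,[a,b]\subseteq I}\Bigl(\lambda_\tau e^{\mathrm i\omega\sigma_I(b-a+1)}-\gamma_\tau e^{\mathrm i\omega(s'b-sa)}\Bigr), \tag{9}$$
and we require $|\kappa_\omega(a,b)|\le1$.

An optimal $\Sigma$-histogram gives a feasible solution. Suppose that $L(t)=st+c$ and $R(t)=s't+c'$ on a bucket $I$. For $u\in I$, put $x_{u,s}=e^{\mathrm i\omega c}$, make the vectors for the other slopes zero, and do likewise for $R$. Give the type $(I,s,s')$ the values $\lambda_\tau=1$ and $\gamma_\tau=e^{\mathrm i\omega(c'-c)}$, and give all other types weight zero. For a query inside $I$, the sum in (9) cancels the inner product and supplies the correct phase. For a query that crosses a bucket boundary, the sum vanishes.

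**The sketch.** This time we make every lookup accurate to within $\eta$, with no erasures. There are four sources of error, and we allow $\eta/4$ for each.

1. *Blocks.* Form blocks as in Lemma 7, with $\mu=\eta^2/256$. Replace $X_t(t)$ by $X_u(t)$, where $u$ is the first position in the block of $t$, and likewise for $Y$. Each vector moves by at most $\eta/8$.

2. *Projection.* By the Johnson–Lindenstrauss lemma [9], a random linear map into $r=O(\eta^{-2}\log n)$ dimensions is likely to preserve all inner products of these $2n$ vectors to within $\eta/4$. It is also likely to leave all the vectors $x_{u,s}$, and their counterparts for $Y$, with norm at most 2.

3. *Rounding.* For each block and frequency, store the $2h$ projected vectors of its first position to within a small constant times $\eta/h$. Round the coordinates to a grid of spacing $\Theta(\eta/(h\sqrt r))$ and use a variable-length code. This takes $O(r\log(2h/\eta))$ bits per vector. By linearity, the stored vectors determine the projections of $X_u(t)$ and $Y_u(t)$ to the accuracy needed.

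4. *Sampling.* Round each $\gamma_\tau/\lambda_\tau$ to $O(\log(2/\eta))$ bits, and round each $\sigma_I$ to $O(\log(nU/\epsilon))$ bits. The relevant weights sum to at most 1, so this changes the sum in (9) by at most $\eta/8$.

   Now draw $M$ independent samples. Each is the type $\tau$ with probability $\lambda_\tau/B$, and is empty with the remaining probability. A sample estimates the sum in (9) by $B/\lambda_\tau$ times its own term, or by zero if it has no term there. This estimate is unbiased, has modulus $O(B)$, and has variance $O(B)$. By Bernstein's inequality, $M=O(B\eta^{-2}\log(n|\Omega|))$ samples are likely to give an average within $\eta/8$ for all frequencies and queries at once. We store the sampled types and their rounded values.

A lookup adds the two estimates and projects the result onto the unit disc. The construction can check every lookup and start again if one is inaccurate, so it runs in expected polynomial time. Steps 3 and 4 together use $B\,h\log(2h)\log n\cdot(1/\epsilon)^{O(1)}$ words. Applying Theorem 5, we obtain:

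**Theorem 10** *For any array, workload, $B$, $0<\epsilon<1$ and list $\Sigma$ of $h$ word-sized numbers, a randomized polynomial-time algorithm outputs a summary of*
$$B\,h\log(2h)\log n\cdot(1/\epsilon)^{O(1)}$$
*words. With probability at least $0.9$, its error is at most $1+\epsilon$ times that of the best $B$-bucket $\Sigma$-histogram. In particular, $B\log n\cdot(1/\epsilon)^{O(1)}$ words suffice to match the best SAP0 histogram.*

For example, let $\Sigma$ consist of zero and the floating-point numbers in $[1/n,U]$ with $O(\log\log nU)$ significant bits. For fixed $\epsilon$, the space overhead is then polylogarithmic in $nU$.

## 5 Conclusions

For step summaries, an arbitrary range workload costs only a constant factor in space at any fixed accuracy, provided that the answering procedure may be redesigned. For SAP0 histograms it costs at most a logarithmic factor. In both cases we store a solution of a convex relaxation and read answers from it directly. Under the Unique Games Conjecture, converting that solution into a step summary cannot preserve the constant overhead.

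We have not obtained such a result for classical histograms with unrestricted heights, which include the OPT-A histograms of [4]. Nor have we obtained one for Haar synopses of the raw array. By Theorem 5, it would suffice to find a relaxation and a small sketch for the phases of piecewise-linear functions with arbitrary slopes. Our constants are also large and the construction solves semidefinite programs, so we make no claim about practical performance.
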